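# Sharp Sampling Times for a Gentle Stochastic Thermostat near Resonance

Claude

*Autonomous unpublished manuscript*

**Abstract** The Nosé–Hoover–Langevin thermostat is ergodic for a harmonic system exactly when its frequencies are distinct. We determine how long sampling takes when a resonant harmonic potential is perturbed by a term of size δ. The dimension and the thermostat parameters are fixed, and the initial state is canonical. Let c be the number of degrees of freedom minus the number of distinct frequencies. For every smooth perturbation that has polynomially bounded derivatives and preserves quadratic confinement, some observable stays frozen until a time of order δ⁻¹ if c = 1, δ⁻²/log(1/δ) if c = 2, and δ⁻² if c ≥ 3. These lower bounds are attained whenever the leading term of the perturbation is a polynomial that lifts the resonance: on any longer time scale, each fixed continuous observable of polynomial growth is sampled correctly.

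**Keywords** Nosé–Hoover–Langevin thermostat · Resonance · Sampling time · Averaging · Molecular dynamics

## 1 Introduction

A thermostat is of practical use only if time averages approach canonical averages within the length of a simulation. An ergodic theorem does not say how long this takes. Close to a case in which ergodicity fails, the time can be very long.

The Nosé–Hoover–Langevin thermostat [9, 13] rescales all momenta through one friction variable, and only that variable receives noise. Leimkuhler, Noorizadeh and Theil [9] proved that it is ergodic for the potential $\frac12q\cdot Bq$ if the eigenvalues of the positive definite matrix $B$ are distinct. Their proof reduces Hörmander's condition to the invertibility of a Vandermonde matrix. They also observed that the isotropic oscillator in three dimensions is not ergodic.

Repeated frequencies are common in symmetric molecules and periodic lattices. Ergodicity must then come from a detuning or an anharmonic term, say of size $\delta$. Such a term changes the Newtonian motion in a time of order $1/\delta$, so one might hope for a quantitative version of the theorem in [9] with this sampling time. We show that this is possible only for the mildest resonance.

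Let $c$ be the corank of the Vandermonde matrix, that is, the dimension minus the number of distinct frequencies. For fixed thermostat parameters the relevant time scale is

$$
\tau_c(\delta)=\begin{cases}\delta^{-1},&c=1,\\ \delta^{-2}/\log(1/\delta),&c=2,\\ \delta^{-2},&c\ge3.\end{cases}\tag{1}
$$

Theorem 1 states that no perturbation satisfying our growth conditions, harmonic or not, gives correct averages of all observables on a shorter scale. It also states that any longer scale suffices for each fixed observable, if the leading term of the perturbation is a polynomial that lifts the resonance.

The following heuristic explains (1). At resonance the thermostat changes the length $r$ of the angular momentum and preserves its direction $y$. The perturbation turns $y$ at speed $\delta/r$. For $c\ge2$ the mean motion is Hamiltonian and has a first integral, so only the fluctuations produce sampling. The density of $r$ near zero is proportional to $r^{c-1}$. The fluctuations therefore accumulate at the rate $\int_0^1\min(1,\delta^2/r^2)\,r^{c-1}dr$, which is of order $1/\tau_c$.

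Besides [9], the closest earlier work is that of Fukuda, Moritsugu and Fukunishi [4], who used angular momentum to prove non-ergodicity at exact resonance for thermostats of Nosé–Hoover type. Approximate relaxation rates for the present method were derived in [8], and its large-noise limit in [3]. The convergence theorems of [5, 10] concern a different model, with noise in every momentum. Sharp rates for harmonic networks with linear heat baths appear in [1], and averaging was applied to the deterministic thermostat in [7]. We know of no published determination of the time scale (1).

Our lower bound uses perturbed test functions [12] and a variance estimate of Kipnis–Varadhan type [6]. Our upper bound is a quantitative form of the bracket computation in [9], carried out near the states of zero angular momentum. The logarithm has the same origin as the one for gas flow between parallel plates [2], namely a second moment that just fails to be finite.

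## 2 Equations of Motion and Time Averages

We choose units in which the mass matrix is the identity and the temperature is one. We set the optional skew-symmetric matrix of [9] to zero. The equations for $z=(q,p,\xi)\in\mathbb R^{2n+1}$ are

$$
dq=p\,dt,\qquad dp=-\nabla V_\delta\,dt-\xi p\,dt,\qquad
d\xi=\frac{|p|^2-n}{\mu}\,dt-\gamma\xi\,dt+\sigma\,dW,\tag{2}
$$

where $\mu>0$ and $\sigma\neq0$ are fixed and $\gamma=\mu\sigma^2/2$. Throughout, $\delta>0$ is small and we make the following assumption.

**(A)** The potential is $V_\delta=V_0+\delta V_1+\delta^2R_\delta$, where $V_0=\frac12q\cdot Bq$ with $B$ symmetric and positive definite. The functions $V_1$ and $R_\delta$ are smooth. They and each of their derivatives are polynomially bounded, uniformly in $\delta$. Finally, $V_\delta\ge|q|^2/C-C$.

Here and below, $C$ denotes a constant and $\mathcal P$ a function $C(1+|z|)^C$. Both may change from line to line, and neither depends on $\delta$ or on time.

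Define

$$
K=p\cdot\nabla_q,\quad Y_f=\nabla f(q)\cdot\nabla_p,\quad D=p\cdot\nabla_p,\quad D^*=-D+|p|^2-n,\quad A_\delta=K-Y_{V_\delta}.
$$

Direct computation gives

$$
[D,K]=K,\qquad [D,Y_f]=-Y_f,\qquad [Y_f,[K,Y_g]]=Y_{\nabla f\cdot\nabla g}.\tag{3}
$$

The last identity is the symmetric product of mechanical control theory [11]. The generator of (2) is

$$
\mathcal L=A_\delta-\xi D+\mu^{-1}(|p|^2-n)\partial_\xi-\gamma\xi\partial_\xi+\tfrac12\sigma^2\partial_\xi^2 .
$$

Put $H_\delta=\frac12|p|^2+V_\delta$. Solutions do not explode, because $\mathcal L(H_\delta+\mu\xi^2/2)$ is bounded above. The probability measure $\pi_\delta\propto e^{-H_\delta-\mu\xi^2/2}dz$ is invariant. By (A), its density is at most $Ce^{-(H_0+\xi^2)/C}$, is uniformly bounded below on compact sets, and converges in $L^1$ to that of $\pi_0$.

We always start the process from $\pi_\delta$. We write $P_t$ for its semigroup, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi_\delta)$, and

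$$
\overline h_T=\frac1T\int_0^Th(z_t)\,dt .
$$

For bounded measurable $h$ and $\lambda=1/T$, the function

$$
u=\lambda\int_0^\infty e^{-\lambda t}P_th\,dt\tag{4}
$$

satisfies $|u|\le\sup|h|$, and $\mathcal Lu=\lambda(u-h)$ in the sense of distributions.

**Lemma 1** *For bounded $h$, with $u$ as in (4),*

$$
\tfrac12\sigma^2\|\partial_\xi u\|^2\le\lambda\langle u,h\rangle,\qquad \mathbb E\,\overline h_T^{\,2}\le5\langle u,h\rangle.\tag{5}
$$

*If $h\in L^2(\pi_\delta)$ has zero Gaussian average in $\xi$ for almost every $(q,p)$, then*

$$
\mathbb E\Big(\int_0^Th(z_t)\,dt\Big)^2\le\frac{5T}{\gamma}\|h\|^2.\tag{6}
$$

*Proof* Suppose that $u$ and $\mathcal Lu$ are bounded, and let $u_\varepsilon$ be a mollification of $u$. The second-order part of $\mathcal L$ has constant coefficients, so Friedrichs' commutator lemma gives $\mathcal Lu_\varepsilon\to\mathcal Lu$ in $L^2_{\rm loc}$. Integrate the identity

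$$
\mathcal L(u_\varepsilon^2)=2u_\varepsilon\mathcal Lu_\varepsilon+\sigma^2(\partial_\xi u_\varepsilon)^2
$$

against $\chi(z/R)\,d\pi_\delta$, where $\chi$ is a nonnegative cutoff equal to one near zero. Let $\varepsilon\to0$ and then $R\to\infty$. The left side tends to zero, by invariance and the Gaussian tails. Hence

$$
\tfrac12\sigma^2\|\partial_\xi u\|^2\le-\langle u,\mathcal Lu\rangle.\tag{7}
$$

This gives the first inequality in (5).

Let $m$ be the spectral measure of the stationary process $h(z_t)$. Then

$$
\mathbb E\,\overline h_T^{\,2}\le\int\min\Big(1,\frac4{T^2\omega^2}\Big)\,m(d\omega)\le\int\frac{5\,m(d\omega)}{1+T^2\omega^2}=5\langle u,h\rangle .
$$

If $h$ is bounded and has zero average in $\xi$, the Gaussian Poincaré inequality and (5) give

$$
\langle u,h\rangle^2\le\mu^{-1}\|\partial_\xi u\|^2\|h\|^2\le\lambda\gamma^{-1}\langle u,h\rangle\|h\|^2 .
$$

This proves (6) for bounded $h$. The general case follows by approximation in $L^2$. □

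## 3 Resonance and the Sampling Time

Let $E_1,\dots,E_s$ be the eigenspaces of $B$, with eigenvalues $\omega_i^2$ and dimensions $m_i$. Then

$$
c=n-s=\sum_i(m_i-1).
$$

We assume $c\ge1$. Call an index $i$ *multiple* if $m_i\ge2$, and *simple* otherwise. Write $q_i,p_i$ for the components of $q,p$ in $E_i$, and set

$$
L_i=q_ip_i^T-p_iq_i^T,\qquad r=\sum_i\omega_i|L_i|,\qquad y=(L_1,\dots,L_s)/r .
$$

Here $|L_i|$ is the area of the parallelogram spanned by $q_i$ and $p_i$. Since $A_0L_i=0$ and $DL_i=L_i$, the variable $y$ is conserved when $\delta=0$.

For almost every state, $L_i\ne0$ for all multiple $i$. Then $y$ records an oriented plane in each of these $E_i$, together with the positive weights $\alpha_i=\omega_i|L_i|/r$, whose sum is one. Let $\Sigma$ be the manifold of these data. For $c=1$ it consists of two points.

**Definition 1** The perturbation $V_1$ *lifts the resonance* if:

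1. it is a polynomial, $\nabla V_1(0)=0$, and $\nabla^2V_1(0)$ commutes with $B$;
2. every bounded distributional solution $v(q,p)$ of $A_0v=Dv=Y_{V_1}v=0$ is constant.

**Theorem 1** *Assume (A), fix $\mu$ and $\sigma$, and start (2) from $\pi_\delta$.*

*(i) There is a nonconstant $\varphi\in C_c^\infty(\Sigma)$, independent of $\delta$, such that*

$$
\mathbb E|\varphi(y_t)-\varphi(y_0)|\le C\Big(\frac{1+t}{\tau_c(\delta)}\Big)^{1/2}\qquad(t\ge0).\tag{8}
$$

*Consequently, if $\delta\to0$ and $T/\tau_c(\delta)\to0$, then*

$$
\mathbb E\big(\overline\varphi_T-\pi_\delta(\varphi)\big)^2\to\operatorname{Var}_{\pi_0}\varphi>0 .
$$

*(ii) Suppose also that $V_1$ lifts the resonance. If $\delta\to0$ and $T/\tau_c(\delta)\to\infty$, then*

$$
\mathbb E\big(\overline O_T-\pi_\delta(O)\big)^2\to0
$$

*for every continuous observable $O(q,p)$ of polynomial growth.*

The conditions at the origin in Definition 1 are a normalization. They exclude linear terms, and bilinear terms that couple different eigenspaces. A Euclidean motion of size $O(\delta)$ removes such terms and preserves both (A) and the form of (2).

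Condition 2 cannot be dropped. Suppose that $R_\delta=0$ and that $v$ is a nonconstant solution. Then $\mathcal Lv=0$. Taking $h=v$ in (4) and applying (7) to $u-v$ gives $u=v$, so the process is not ergodic for any $\delta$.

A quadratic form that commutes with $B$ and has simple spectrum on each $E_i$ lifts the resonance. Indeed, $V_0+\varepsilon V_1$ then has distinct frequencies for small $\varepsilon>0$. The vector fields in the proof of [9, Theorem 3] for this potential annihilate $v$, and they span the tangent space on a connected open set of full measure. Section 4 gives an anharmonic example.

Part (i) also limits exponential convergence. Suppose that $\|P_tg\|\le Me^{-\nu t}\|g\|$ for all $g$ of mean zero. At $t=\nu^{-1}\log(2M)$ we then have $\mathbb E|\varphi(y_t)-\varphi(y_0)|^2\ge\operatorname{Var}_{\pi_\delta}\varphi$. Hence $\nu\le C\log(2M)/\tau_c(\delta)$.

### 3.1 Coordinates for the Resonant System

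Over a small chart of $\Sigma$, choose oriented orthonormal frames of the planes, depending smoothly on $y$. These identify $q_i,p_i$ with complex numbers when $i$ is multiple. When $i$ is simple they are real numbers, and we put $\alpha_i=0$. Define

$$
a_i=\tfrac12(\omega_iq_i-\mathrm ip_i),\qquad b_i=\tfrac12(\omega_iq_i+\mathrm ip_i).
$$

Then

$$
|a_i|^2=|b_i|^2+\alpha_ir,\qquad H_0=r+2\sum_i|b_i|^2 .
$$

We use as coordinates $y$, $r$, all the $b_i$, and the angles $\theta_i=\arg a_i$ for multiple $i$. We omit the points where $b_i=0$ for a simple $i$.

For multiple $i$, the linear Blaschke–Petkantschin formula expresses Lebesgue measure on $E_i\times E_i$ as a constant times $|L_i|^{m_i-2}\,d(\text{plane})\,d^2a_i\,d^2b_i$. It follows that

$$
dq\,dp=dy\;r^{c-1}dr\prod_i d^2b_i\prod_{i\text{ multiple}}d\theta_i,\tag{9}
$$

where $dy$ is a smooth positive measure of finite mass. Thus, under $\pi_0$ and given $y$, the remaining coordinates are independent. The variable $r$ has density proportional to $r^{c-1}e^{-r}$, the $b_i$ are Gaussian, and the $\theta_i$ are uniform. We write $\mathbb E_0[\,\cdot\mid y]$ for this conditional expectation. The Gaussian bound on $\pi_\delta$ and (9) give

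$$
\int\mathcal P\min(1,\delta^2/r^2)\,d\pi_\delta\le C\int_0^\infty\min(1,\delta^2/r^2)\,r^{c-1}e^{-r/C}dr\le\frac C{\tau_c(\delta)}.\tag{10}
$$

Let $\mathfrak g$ be the Lie algebra generated by $A_0$ and $D$. By (3) it contains $K$ and $B^kq\cdot\nabla_p$ for $k\ge1$. By interpolation it contains each $Y_i=q_i\cdot\nabla_{p_i}$. Taking brackets with $K$, we find that $\mathfrak g$ is spanned by $D$ and by one copy of $\mathfrak{sl}_2(\mathbb R)$ acting on each pair $(q_i,p_i)$.

The $i$th copy fixes $y$ and $r$, and acts by

$$
\dot a_i=\mathrm i\eta a_i+\bar\zeta b_i,\qquad \dot b_i=\zeta a_i-\mathrm i\eta b_i\qquad(\eta\in\mathbb R,\ \zeta\in\mathbb C).\tag{11}
$$

Modulo these copies, $2D$ is the Euler field

$$
q\cdot\nabla_q+p\cdot\nabla_p=2r\partial_r+\sum_ib_i\cdot\nabla_{b_i}.\tag{12}
$$

Call a smooth function $g$ *tame* if all its derivatives satisfy

$$
\big|\partial_y^{j}\partial_\theta^{k}(r\partial_r)^l\partial_{b_1}^{\nu_1}\cdots\partial_{b_s}^{\nu_s}g\big|\le\mathcal P\prod_i|a_i|^{-|\nu_i|},
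$$

locally uniformly in $y$. By homogeneity in $(b_i,\sqrt r)$, the functions $r$, $a_i$, $b_i$, $|a_i|$, $a_i/|a_i|$ and $b_i/|a_i|$ are tame. Products of tame functions are tame. So are $q$, $p$, and smooth functions of $q$ whose derivatives are polynomially bounded. By (11) and (12), the fields of $\mathfrak g$ preserve tameness.

Let $\mathcal S$ be the space spanned by the functions $g$ for which $rg$ is tame and is supported over a compact subset of a chart of $\Sigma$. For $g\in\mathcal S$,

$$
|g|\le\frac{\mathcal P}r,\qquad|\nabla_pg|\le\frac{\mathcal P}r\Big(\frac1r+\sum_{i\text{ simple}}\frac1{|b_i|}\Big).\tag{13}
$$

To see this, note that on the support $|\nabla_pr|+r|\nabla_py|\le\mathcal P$. For multiple $i$ we also have $|\nabla_pa_i|+|\nabla_pb_i|\le C+\mathcal P|a_i|/r$ and $|a_i|^{-1}\le Cr^{-1/2}\le\mathcal P/r$. The chain rule gives (13).

### 3.2 The Lower Bound

The first step is to construct correctors that are no more singular than $1/r$.

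**Lemma 2** *Let $c\ge2$. If $h\in\mathcal S$ and $\mathbb E_0[h\mid y]=0$, then $h=A_0g_0+D^*g_1$ for some $g_0,g_1\in\mathcal S$.*

*Proof* A partition of unity in $y$ reduces the problem to one chart. Put $\mathcal N=A_0\mathcal S+D^*\mathcal S$, and let $Z^*$ denote the formal adjoint of a vector field $Z$ with respect to $\pi_0$.

For $Z\in\mathfrak g$, the operator $Z^*$ preserves $\mathcal S$. Since $A_0^*=-A_0$ and $[Z_1,Z_2]^*=Z_2^*Z_1^*-Z_1^*Z_2^*$, induction gives $Z^*\mathcal S\subset\mathcal N$. Since $(fZ)^*g=Z^*(fg)$, this inclusion extends to combinations of fields of $\mathfrak g$ with tame coefficients.

Taking $\eta=0$ and $\zeta=b_i/a_i$ in (11) shows that $b_i\cdot\nabla_{b_i}$ is such a combination. By (12), so is $r\partial_r$. We use these fields to move $h$ into a compact set, one radial variable at a time.

Let $x$ be $|b_i|$ or $r$, and let $m(x)$ be $x^2e^{-2x^2}$ or $x^ce^{-x}$, respectively. For $Z=x\partial_x$ we have $Z^*g=-m^{-1}x\partial_x(mg)$. Choose $\psi\in C_c^\infty(1,2)$ with $\int\psi m\,dx/x=1$. Keeping all other coordinates fixed, including $\arg b_i$, define

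$$
\tilde h(x)=\psi(x)\int_0^\infty h(\ell x)\,m(\ell x)\frac{d\ell}\ell
$$

and

$$
g(x)=-\int_0^1(h-\tilde h)(\ell x)\frac{m(\ell x)}{m(x)}\frac{d\ell}\ell
=\int_1^\infty(h-\tilde h)(\ell x)\frac{m(\ell x)}{m(x)}\frac{d\ell}\ell .
$$

Then $Z^*g=h-\tilde h$, and $\tilde h$ has the same conditional mean as $h$.

We check that $\tilde h,g\in\mathcal S$ by differentiating under the integrals. For $g$ we use the first expression when $x\le2$ and the second when $x\ge1$. When $x=|b_i|$, each derivative of $h(\ell b_i)$ with respect to $b_i$ contributes a factor bounded by

$$
\ell\,(\ell^2|b_i|^2+\alpha_ir)^{-1/2}\le\max(1,\ell)\,|a_i|^{-1}.
$$

The Gaussian weight absorbs the powers of $\ell$, so the required bounds hold.

We treat all the $|b_i|$ first and $r$ last. At the last step $1\le|a_i|\le\mathcal P$ on the support, so the factors $|a_i|^{-1}$ play no role. The singularity $1/r$ is preserved, because $\int_0^1\ell^{c-2}d\ell<\infty$.

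Modulo $\mathcal N$, we have now replaced $h$ by a product of radial bump functions and a smooth function $k$. The latter depends on $y$, the $\theta_i$, and the angles $\vartheta_i=\arg b_i$. It has mean zero on the torus of angles, so it is an angular divergence, smoothly in $y$.

In (11), the choice $\eta=1$, $\zeta=0$ gives $\partial_{\theta_i}-\partial_{\vartheta_i}$, or $-\partial_{\vartheta_i}$ if $i$ is simple. For multiple $i$, the choice $\eta=1$, $\zeta=\mathrm ib_i/a_i$ gives $\alpha_ir|a_i|^{-2}\partial_{\theta_i}$. On the remaining compact support, every angular derivative is therefore a smooth combination of fields of $\mathfrak g$. These derivatives are antisymmetric for $\pi_0$, so the remainder lies in $\mathcal N$. □

We next identify the mean motion of $y$. A function $\varphi\in C_c^\infty(\Sigma)$ is homogeneous of degree zero in the matrices $L_i$. By the chain rule,

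$$
(\nabla_p\varphi,-\nabla_q\varphi)=r^{-1}\big(X(y)q,\,X(y)p\big),
$$

where $X(y)$ is block-diagonal, skew-symmetric and smooth in $y$. In particular, $Y_{V_1}\varphi=r^{-1}\nabla V_1\cdot X(y)q$ belongs to $\mathcal S$. For $c\ge2$, define the smooth functions

$$
\Psi(y)=\mathbb E_0[V_1/r\mid y],\qquad \mathcal X\varphi(y)=\mathbb E_0[Y_{V_1}\varphi\mid y].
$$

Block rotations preserve $\pi_0$ and $r$. Thus the value of $\Psi$ at the image of $y$ under $e^{tX}$ is $\mathbb E_0[V_1(e^{tX}q)/r\mid y]$. Differentiating at $t=0$, with $X=X(y)$ held fixed, gives

$$
\mathcal X\varphi=r\,(\nabla_q\Psi\cdot\nabla_p\varphi-\nabla_p\Psi\cdot\nabla_q\varphi)=r\{\Psi,\varphi\}.\tag{14}
$$

For $c=1$ we set $\mathcal X=0$.

**Proposition 1** *Assume (A). For every $\varphi\in C_c^\infty(\Sigma)$ and $0\le t\le\tau_c(\delta)$,*

$$
\mathbb E\Big|\varphi(y_t)-\varphi(y_0)+\delta\int_0^t\mathcal X\varphi(y_{t'})\,dt'\Big|\le C\Big(\frac{1+t}{\tau_c(\delta)}\Big)^{1/2}.
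$$

*Proof* For $c\ge2$, Lemma 2 gives $g_0,g_1\in\mathcal S$ with

$$
Y_{V_1}\varphi=\mathcal X\varphi+A_0g_0+D^*g_1.\tag{15}
$$

For $c=1$, the function $\varphi$ is locally constant on $\{r>0\}$, and we take $g_0=g_1=0$.

Let $\chi$ be smooth, equal to zero on $[0,1]$ and to one on $[2,\infty)$. Put

$$
G_0=\chi(r/\delta)(\varphi+\delta g_0),\qquad G_1=\delta\chi(r/\delta)g_1,\qquad F=G_0+\mu\xi G_1 .
$$

A direct calculation gives

$$
\mathcal LF=A_\delta G_0+D^*G_1+\mu\xi(A_\delta-A_0)G_1+h_1,
$$

where

$$
h_1=\xi\,(\mu A_0G_1-\gamma\mu G_1-DG_0)-(\mu\xi^2-1)DG_1 .
$$

The function $h_1$ has zero average in $\xi$. We have $A_0\varphi=D\varphi=A_0r=0$ and $Dr=r$, and the fields $A_0,D$ preserve $\mathcal S$. Hence

$$
|h_1|+|F-\varphi|+|\partial_\xi F|\le\mathcal P\min(1,\delta/r).\tag{16}
$$

Write $\mathcal LF=-\delta\mathcal X\varphi+h_1+h_2$. On $\{r\ge2\delta\}$, the terms of first order in $\delta$ cancel from $h_2$, by (15). On $\{\delta\le r\le2\delta\}$, the gradient of the cutoff is at most $\mathcal P/\delta$, and $A_\delta-A_0$ carries a factor $\delta$. On $\{r\le\delta\}$, we have $h_2=\delta\mathcal X\varphi$. Using (13) in the first two regions, we obtain

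$$
|h_2|\le\mathcal P\min(1,\delta^2/r^2)+\mathcal P\,\frac{\delta^2}r\sum_{i\text{ simple}}\frac1{|b_i|}.
$$

The last term is absent for $c=1$. For $c\ge2$ its integral is $O(\delta^2)$, by (9). Thus (10) gives $\int|h_2|\,d\pi_\delta\le C/\tau_c$. It also shows that the three functions in (16) have squared $L^2$ norm at most $C/\tau_c$.

The function $F$ is smooth except where $b_i=0$ for a simple $i$. The stationary process almost surely avoids this set, because $b_i$ has $C^1$ paths and $\mathbb E\int_0^t|\dot b_i|/|b_i|\,dt'<\infty$. We may therefore apply Itô's formula to $F$.

The martingale term has second moment at most $Ct/\tau_c$. By (6), so does the time integral of $h_1$. The time integral of $h_2$ has $L^1$ norm at most $Ct/\tau_c$. Replacing $F$ by $\varphi$ at the two endpoints costs at most $C\tau_c^{-1/2}$. Adding these bounds proves the proposition. □

*Proof of Theorem 1(i)* It suffices to find a nonconstant $\varphi$ with $\mathcal X\varphi=0$. There are three cases.

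- If $c=1$, take the sign of the single angular momentum.
- If at least two indices are multiple, take a nonconstant smooth function of the weights $\alpha_i$, with compact support in the open simplex. The Hamiltonian flow of $|L_i|$ rotates $q_i$ and $p_i$ within their plane and fixes $y$. Hence (14) vanishes.
- If exactly one index is multiple and $c\ge2$, then $\Sigma$ is a compact Grassmannian. Take $\varphi=\Psi$ if $\Psi$ is nonconstant, and any nonconstant smooth function otherwise. Again (14) vanishes.

Proposition 1 gives (8) for $t\le\tau_c$. For larger $t$, it follows from the boundedness of $\varphi$. If $T/\tau_c\to0$, then (8) implies $\overline\varphi_T-\varphi(y_0)\to0$ in mean square. Finally, $\operatorname{Var}_{\pi_\delta}\varphi\to\operatorname{Var}_{\pi_0}\varphi$, which is positive by (9). □

### 3.3 The Upper Bound

Call a family of vector fields $Z_\delta$ *admissible* if it is a linear combination of $A_\delta$, $D$ and their iterated brackets, with coefficients independent of $\delta$. In this subsection, expansions in $\delta$ hold locally uniformly with all derivatives. Every element of $\mathfrak g$ differs from an admissible family by $O(\delta)$.

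**Lemma 3** *If $V_1$ satisfies condition 1 of Definition 1, there is an admissible family of the form $\delta Y_{V_1}+O(\delta^2)$.*

*Proof* Let $\mathcal A$ be the smallest real vector space of families of functions that contains $V_\delta$ and is closed under $(F,G)\mapsto\nabla F\cdot\nabla G$. By (3), $Y_F$ is admissible for every $F\in\mathcal A$. Each such family has an expansion $F=F_0+\delta F_1+O(\delta^2)$ with polynomial coefficients $F_0,F_1$. Let $\mathcal K$ be the space of those $F_1$ that occur with $F_0=0$. We must show that $V_1\in\mathcal K$.

The leading terms $F_0$ include $q\cdot B^kq$ for all $k\ge1$. Hence $\mathcal A$ contains families

$$
N_i=\tfrac12|q_i|^2+\delta f_i+O(\delta^2).
$$

Taking the gradient product with $N_i$ shows that $\mathcal K$ is stable under $\mathcal E_i=q_i\cdot\nabla_{q_i}$. It therefore contains every multihomogeneous component of each of its elements.

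The families $V_\delta-\sum\omega_i^2N_i$, $|\nabla N_i|^2-2N_i$ and $\nabla N_i\cdot\nabla N_j$, for $i\ne j$, have zero leading term. Thus $\mathcal K$ contains

$$
V_1-\sum_i\omega_i^2f_i,\qquad(\mathcal E_i-1)f_i,\qquad\mathcal E_if_j+\mathcal E_jf_i\quad(i\neq j).
$$

Fix a multidegree $(k_1,\dots,k_s)$, and let $f_i'$ be the component of $f_i$ of that multidegree. Modulo $\mathcal K$,

$$
(k_i-1)f_i'\equiv0,\qquad k_if_j'+k_jf_i'\equiv0\quad(i\ne j).
$$

The first relation gives $f_i'\equiv0$ if $k_i\ne1$. If $k_i=1$, the second gives the same conclusion, provided that some $k_j\ge2$ or that at least three of the $k_j$ equal one.

The only multidegrees left are those of linear terms and of bilinear terms coupling two different eigenspaces. By hypothesis, $V_1$ has no such terms. All its components therefore lie in $\mathcal K$. □

*Proof of Theorem 1(ii)* By truncation and the Gaussian tails, we may assume $|O|\le1$. Put $\lambda=1/T$, so that $\lambda\tau_c\to0$. Define $u$ by (4) with $h=O$.

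*Step 1: moment equations.* Let $u_0,u_1,u_2$ be the Gaussian averages in $\xi$ of $u$, $\xi u$ and $(\xi^2-\mu^{-1})u$. Integration by parts shows that $\mu u_1$ and $\mu u_2$ are the averages of $\partial_\xi u$ and $\xi\partial_\xi u$. By (5), the function

$$
e=|u_1|+|u_2|+\lambda
$$

satisfies $\|e\|^2\le C\lambda$. Averaging the equation $\mathcal Lu=\lambda(u-O)$ against $1$ and $\xi$ gives

$$
A_\delta u_0=\lambda(u_0-O)-D^*u_1,\qquad \mu^{-1}Du_0=(A_\delta-\gamma-\lambda)u_1+D^*u_2.\tag{17}
$$

Let $Z_\delta$ be admissible. Expand it into products of $A_\delta$ and $D$, and use (17) for the factor that acts first on $u_0$. Then $Z_\delta u_0$ becomes a finite sum of terms. Each is obtained by applying $A_\delta$, $D$ and multiplication by $|p|^2$ finitely often to a function bounded by $Ce$. Integration by parts gives, for each test function $\psi$,

$$
|(Z_\delta u_0,\psi)|\le C\int_{\operatorname{supp}\psi}e.\tag{18}
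$$

Here $(\cdot,\cdot)$ is the distributional pairing with respect to Lebesgue measure. The same argument works in any family of coordinates in which $|p|^2$ and the coefficients of $A_\delta$ and $D$ have locally uniformly bounded derivatives of every order.

Since $|u_0|\le1$, we may pass to a subsequence along which $u_0\to v$ weak-star in $L^\infty$. By (18), $v$ is annihilated by $\mathfrak g$. We claim that also

$$
Y_{V_1}v=0.\tag{19}
$$

For $c\ge3$, Lemma 3 and (18) give $|(Y_{V_1}u_0,\psi)|\le C(\sqrt\lambda/\delta+\delta)\to0$, which proves the claim. The next two steps treat $c\le2$.

*Step 2: rescaling near zero angular momentum.* Restrict $q$ to a small ball on which every $q_i$ is nonzero. Write

$$
p=\sum_ix_iq_i+J(q)w,\qquad x\in\mathbb R^s,\quad w\in\mathbb R^c,
$$

where $J(q)$ is an isometry onto the orthogonal complement of $q_1,\dots,q_s$, smooth in $q$. In these coordinates,

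$$
Y_i=\partial_{x_i},\qquad w\cdot\nabla_w=D-\sum_ix_iY_i .
$$

Moreover, $Y_{V_1}$ is the sum of $G(q)\cdot\nabla_w$, where $G=J^T\nabla V_1$, and a smooth combination of the $Y_i$. It is therefore enough to show that $G\cdot\nabla_wv=0$.

For $\delta\le\varepsilon\le1$, define

$$
U_\varepsilon(q,x,w)=u_0(q,x,\varepsilon w).
$$

The set $\{w=0\}$ is the set on which all $L_i$ vanish, so $A_0$ and $D$ are tangent to it. After the rescaling, these two fields remain locally bounded with all derivatives. A field of size $O(\delta)$ becomes one of size $O(\delta/\varepsilon)$. Thus (18) holds uniformly in the rescaled coordinates.

Fix a test function $\psi(q,x,w)$. If $c=2$, assume that its support avoids $\{w=0\}$. Let $S_\varepsilon$ be the image of the support under $w\mapsto\varepsilon w$, and put

$$
I_\varepsilon=\int_{S_\varepsilon}e^2\,d\pi_\delta\le C\lambda .
$$

By the Cauchy–Schwarz inequality, the right side of the rescaled estimate (18) is at most $C\varepsilon^{-c/2}I_\varepsilon^{1/2}$.

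First apply this estimate to $D$ with test function $\psi$, and to admissible families $Y_i+O(\delta)$ with test functions $x_i\psi$. Bound the error terms using $|u_0|\le1$. The result is

$$
\Big|\varepsilon\frac d{d\varepsilon}(U_\varepsilon,\psi)\Big|=|(w\cdot\nabla_wU_\varepsilon,\psi)|\le C\Big(\varepsilon^{-c/2}\sqrt\lambda+\frac\delta\varepsilon\Big).
$$

Integration in $\varepsilon$ gives

$$
|(U_\varepsilon-U_1,\psi)|\le C\Big(\varepsilon^{-c/2}\sqrt\lambda+\frac\delta\varepsilon\Big).\tag{20}
$$

Next apply the estimate to the family in Lemma 3. In rescaled coordinates this family is $(\delta/\varepsilon)\big(G\cdot\nabla_w+O(\varepsilon)\big)$. Hence

$$
|(G\cdot\nabla_wU_\varepsilon,\psi)|\le C\big(\delta^{-1}\varepsilon^{1-c/2}I_\varepsilon^{1/2}+\varepsilon\big).
$$

Combining this with (20) for the test function $G\cdot\nabla_w\psi$, we obtain

$$
|(G\cdot\nabla_wu_0,\psi)|\le C\Big(\frac{\varepsilon^{1-c/2}I_\varepsilon^{1/2}}\delta+\varepsilon^{-c/2}\sqrt\lambda+\frac\delta\varepsilon+\varepsilon\Big).\tag{21}
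$$

*Step 3: choice of scale.* If $c=1$, then $\lambda/\delta\to0$. Take

$$
\varepsilon=\min\big(\delta\sqrt{\delta/\lambda},\ \sqrt\delta\,\big).
$$

The first term of (21) is at most $C(\lambda/\delta)^{1/4}$, and the other three also tend to zero.

If $c=2$, consider the dyadic numbers $\varepsilon\in[\delta^{1/2},\delta^{1/4}]$. There are at least $\log(1/\delta)/C$ of them. The sets $S_\varepsilon$ have bounded overlap, because the support of $\psi$ avoids $\{w=0\}$. For one of these numbers, therefore,

$$
I_\varepsilon\le\frac{C\lambda}{\log(1/\delta)}.
$$

The first term of (21) is then at most $C(\lambda\tau_2)^{1/2}$, and the second is at most $C(\lambda/\delta)^{1/2}$. Again all four terms tend to zero.

This proves (19) away from the sets $\{q_i=0\}$ and, when $c=2$, away from $\{w=0\}$. The last set has codimension two and $v$ is bounded, so it can be removed using cutoffs whose gradients tend to zero in $L^1$. The sets $\{q_i=0\}$ can be removed using cutoffs in $q$, which commute with $Y_{V_1}$. Thus (19) holds everywhere.

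*Step 4: time averages.* Since $V_1$ lifts the resonance, $v$ is constant. Applying (5) to $O-\pi_\delta(O)$ gives

$$
\mathbb E\big(\overline O_T-\pi_\delta(O)\big)^2\le5\langle u_0,O-\pi_\delta(O)\rangle\longrightarrow5\int v\,(O-\pi_0(O))\,d\pi_0=0 .
$$

Every subsequence has a further subsequence along which this holds, so the whole family converges. □

## 4 Examples

### 4.1 The Nearly Isotropic Oscillator

Take the non-ergodic example of [9], with $n=3$ and $B=\mathrm{Id}$. Let $R_\delta=0$ and $V_1=\frac12q\cdot\Lambda q$, where $\Lambda$ is diagonal with distinct entries. Here $c=2$ and the perturbation lifts the resonance. The sampling time is therefore of order $\delta^{-2}/\log(1/\delta)$.

We may identify $y$ with the unit normal $q\times p/|q\times p|$. The coordinates of Section 3.1 give

$$
\mathbb E_0[|q|^2/r\mid y]=\mathbb E_0[1+2|b|^2/r\mid y]=2 .
$$

By rotational symmetry, $\mathbb E_0[qq^T/r\mid y]=\mathrm{Id}-yy^T$. Hence

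$$
\Psi=\tfrac12(\operatorname{tr}\Lambda-y\cdot\Lambda y),\qquad\mathcal Xy=-y\times\Lambda y .
$$

Apply Proposition 1 to the components of $y$ and use Gronwall's inequality. For each fixed $t$, the variable $y_{t/\delta}$ is asymptotic in $L^1$ to the solution, started at $y_0$, of

$$
\frac{dy}{dt}=y\times\Lambda y .
$$

These are Euler's equations for a free rigid body. On the time scale of the beats between the modes, the plane of motion precesses deterministically. The frozen observable of Theorem 1 is the energy of this rigid body, up to an affine change.

The failure is visible in the temperatures of the individual modes. For $O=p\cdot\Lambda p$ we have $\mathbb E_0[O\mid y]=3\Psi$. If $T/\tau_2\to0$, then by (8) the covariance of $\overline O_T$ with $\Psi(y_0)$ tends to $3\operatorname{Var}_{\pi_0}\Psi$. Consequently

$$
\liminf_{\delta\to0}\mathbb E\big(\overline O_T-\pi_\delta(O)\big)^2\ge9\operatorname{Var}_{\pi_0}\Psi>0 .
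$$

### 4.2 An Anharmonic Ring at Low Temperature

Consider $n\ge3$ particles with the periodic potential

$$
V(q)=\sum_{k\in\mathbb Z/n\mathbb Z}\Big(\tfrac12q_k^2+\tfrac12(q_{k+1}-q_k)^2+\tfrac14q_k^4\Big),
$$

where $k$ now labels the sites. Let the inverse temperature be $\beta$ and the thermostat mass be $\mu/\beta$. This choice keeps the time scales of the thermostat fixed. Multiplying $q$ and $p$ by $\sqrt\beta$ gives (2), with $\delta=1/\beta$ and $V_1=\frac14\sum q_k^4$.

This perturbation lifts the resonance. By (3), a solution $v$ in Definition 1 is annihilated by $Y_f$ for $f=\sum_kq_k^{2j}$ and every $j\ge2$. The gradients of these functions span $\mathbb R^n$ wherever the $q_k^2$ are distinct and nonzero. Thus $v$ is independent of $p$, and $Kv=0$ makes it constant.

The eigenvalues of $B$ are $1+4\sin^2(\pi k/n)$, so $c=\lfloor(n-1)/2\rfloor$. For observables of the rescaled variables, Theorem 1 gives the following sampling times as $\beta\to\infty$.

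| Number of particles | Sampling time |
|---|---|
| 3 or 4 | $\beta$ |
| 5 or 6 | $\beta^2/\log\beta$ |
| 7 or more | $\beta^2$ |

## 5 Conclusion

For a fixed thermostat, the ergodic theorem of [9] degenerates near a resonance at a rate determined by one integer, the corank of the Vandermonde matrix in its proof. Under (A), the lower bound (1) holds whether the perturbation is harmonic or anharmonic. It is attained by every polynomial perturbation that lifts the resonance. When $c\ge2$, running for the natural time $1/\delta$ is not enough.

Our constants depend on the dimension, the potential and the thermostat parameters. The theorem does not cover parameters that are retuned as $\delta\to0$. The upper bound concerns stationary time averages of each fixed observable, and it does not assert a spectral gap.
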